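\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Necessary and sufficient conditions for geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trans-dimensional Markov chain with finitely many models is known to inherit $L^2$ geometric convergence from its within-model chains.
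This article treats countably many models, with no reversibility and no uniformity of the within-model rates.
Necessary and sufficient conditions are given both for $L^2$ geometric convergence and for geometric ergodicity.
For reversible jump algorithms, both follow from a drift condition on the model index alone.
It is also shown that, if the within-model chains are geometrically ergodic only in total variation, then the rate that is inherited is $\exp(-\kappa t^{1/3})$, and the exponent $1/3$ is optimal even with two models.
The theory is applied to a Gaussian mixture with an unbounded number of components, where it identifies exactly the priors and birth proposals for which a birth-and-death sampler is geometrically ergodic.
\end{abstract}

\section{Introduction} \label{sec:intro}

Bayesian model selection leads to posterior distributions on unions of parameter spaces, one for each model.
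Such distributions are commonly explored by trans-dimensional Markov chain Monte Carlo (MCMC), most often by the reversible jump algorithm of \citet{green}.
The list of models is frequently infinite, as when the number of mixture components or change points has a Poisson prior.
This article determines when the resulting Markov chains converge geometrically.

Let $\K$ be a finite or countably infinite set of models.
Model $k$ has a measurable parameter space $(\Z_k,\A_k)$ carrying a nonzero measure $\Psi_k$, and $\sum_k \Psi_k(\Z_k)<\infty$.
Give $\X=\bigcup_k \{k\}\times\Z_k$ the $\sigma$-algebra $\A$ generated by the sets $\{k\}\times A$, $A\in\A_k$.
The target distribution is
\[
\Pi(\{k\}\times A)=\pi_k\Phi_k(A),\qquad \pi_k=\frac{\Psi_k(\Z_k)}{\sum_l\Psi_l(\Z_l)},\qquad \Phi_k=\frac{\Psi_k}{\Psi_k(\Z_k)}.
\]

The closest earlier work is \citet{qin23}.
Its main theorem says that, for finite $\K$, a chain whose between-model moves are irreducible is $L^2$ geometrically convergent if each of its within-model chains is.
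The proof extends the decomposition method of \citet{cps} and \citet{madras} to non-reversible chains.
The underlying quantitative bound is valid for countable $\K$, but it vanishes unless the within-model rates are uniform in $k$.
Uniformity can seldom be expected when the dimension of $\Z_k$ is unbounded, and the infinite case is posed as a problem at the end of that paper.
The later decomposition results of \citet{qin25,qin26} also need uniform local gaps to produce a spectral gap, and otherwise produce weak Poincar\'e inequalities.
A second restriction in \citet{qin23} is the $L^2$ hypothesis itself, which for non-reversible chains is strictly stronger than geometric ergodicity \citep{km}.

Both restrictions are addressed here.
Theorem~\ref{thm:main} characterizes $L^2$ geometric convergence and geometric ergodicity for countable $\K$, while allowing the within-model rates to deteriorate arbitrarily fast.
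Theorem~\ref{thm:exponent} drops the $L^2$ hypothesis and finds the optimal exponent of the rate that remains.

Several ingredients come from earlier work.
A drift in the number of points was used, together with small sets, by \citet{geyer} for point processes.
For reversible chains, escape probabilities enter the decomposition bounds of \citet{jerrum}, and it is well known that a local Poincar\'e inequality and a drift condition yield a spectral gap \citep{bakry,taghvaei,andrieu}.
For a reversible chain, the sufficiency half of Theorem~\ref{thm:main}(a) is close to the latter argument.
Two further devices handle non-reversibility.
In $L^2$, the quantity to be decomposed is the numerical radius.
In total variation, the chain may have no $L^2$ gap at all, and the decomposition is applied to the chain watched only while it is in a finite set of models.

The main results are stated next.
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:main} contains the convergence analysis.
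Section~\ref{sec:examples} presents toy chains that show the results are sharp, followed by the mixture model.
Section~\ref{sec:discussion} lists what is left open.
Two technical lemmas are proved in the Supplement.

\subsection{Conditions for geometric ergodicity: An overview}

Let $X(t)=(K(t),Z(t))$, $t\ge0$, be a Markov chain on $\X$ whose Markov transition kernel (Mtk) $P$ satisfies $\Pi P=\Pi$.
The first two conditions are those of \citet{qin23}, except that $\K$ may be infinite and the power in (ii) may depend on $k$.
\begin{enumerate}
\item[(H1)] For each $k\in\K$ there is an Mtk $P_k$ on $\Z_k$ such that
\begin{enumerate}
\item[(i)] $\Phi_kP_k=\Phi_k$;
\item[(ii)] for some $t_k\ge1$, the norm of $P_k^{t_k}$ on $L_0^2(\Phi_k)$ is less than one;
\item[(iii)] for some $c_k>0$, $P((k,z),\{k\}\times A)\ge c_kP_k(z,A)$ for all $z$ and $A$.
\end{enumerate}
\item[(H2)] The matrix $\bar P(k,l)=\int\Phi_k(\df z)P((k,z),\{l\}\times\Z_l)$ is irreducible.
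\end{enumerate}

For $F\subset\K$, write $\X_F=\bigcup_{k\in F}\{k\}\times\Z_k$, and define the conductance outside $F$ by
\[
h_F=\inf\left\{\frac{1}{\Pi(A)}\int_A\Pi(\df x)P(x,A^c):\ A\subset\X\setminus\X_F,\ \Pi(A)>0\right\},
\]
with $h_\K=1$.
Let $N_t(A)=\sum_{s=0}^{t-1}\ind_A(X(s))$, and let $\Prb_\Pi$ be the law of the stationary chain.
\begin{enumerate}
\item[(H3)] There is a finite non-empty $F$ with $h_F>0$.
\item[(H4)] There are a finite $F$, $\epsilon>0$ and $M<\infty$ such that
\[
\Prb_\Pi\{N_t(\X_F)\le\epsilon t\}\le Me^{-\epsilon t},\qquad t\ge1.
\]
\end{enumerate}
Condition (H4) involves only the law of the index process $K(t)$.
Both conditions persist when $F$ is enlarged, and both hold trivially when $\K$ is finite.

\begin{theorem} \label{thm:main}
Assume (H1) and (H2).
\begin{enumerate}
\item[(a)] $P$ is $L^2(\Pi)$ geometrically convergent if and only if (H3) holds.
\item[(b)] Suppose that $\A$ is countably generated and $P$ is $\varphi$-irreducible. Then $P$ is $\Pi$-a.e.\ geometrically ergodic if and only if (H4) holds.
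\end{enumerate}
\end{theorem}

An explicit rate for (a) is given in Theorem~\ref{thm:quant}.
The two new conditions can be checked without studying the within-model moves.

\begin{proposition} \label{pro:drift}
Suppose that there are $V:\K\to[1,\infty)$, $\lambda\in(0,1)$, $b<\infty$ and a finite non-empty $F$ such that
\begin{equation} \label{eq:drift}
\sum_{l\in\K}P((k,z),\{l\}\times\Z_l)\,V(l)\le\lambda V(k)+b\ind_F(k),\qquad (k,z)\in\X.
\end{equation}
Then (H4) holds.
If, in addition, $\Pi(\df x)P(x,\df x')$ is symmetric on the pairs $(x,x')$ that lie in different models, then $h_F\ge1-\lambda$, so (H3) holds.
\end{proposition}

The symmetry assumption is detailed balance for the between-model moves.
A reversible jump algorithm that picks one move at random in each iteration satisfies it, however non-reversible its within-model moves are.

The second theorem concerns (ii) in (H1).
For an Mtk $T$ with stationary distribution $\omega$, let
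\[
\beta_T(t)=\int\omega(\df y)\,\sup_A|T^t(y,A)-\omega(A)|.
\]
Say that $T$ \emph{converges with exponent} $a$ if $\beta_T(t)\le M\exp(-\kappa t^a)$ for some $M<\infty$, $\kappa>0$ and all $t$.
For $\varphi$-irreducible chains, exponent one is the same as geometric ergodicity.

\begin{theorem} \label{thm:exponent}
Let $a\in(0,1]$.
Suppose that $\A$ is countably generated and $P$ is $\varphi$-irreducible.
Assume (H2), (H4), and (H1) with (ii) replaced by the requirement that each $P_k$ converges with exponent $a$.
Then $P$ converges with exponent $a/(a+2)$.
For every $a$, there is a chain with two models that satisfies these assumptions and converges with no larger exponent.
\end{theorem}

Thus geometric ergodicity of the $P_k$'s does not imply that of $P$, but it does give $\beta_P(t)\le M\exp(-\kappa t^{1/3})$.
This is enough for the stationary chain to satisfy a central limit theorem for every function with a finite moment of some order greater than two \citep[Theorem 5]{jones}.
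That consequence of the theorem of \citet{qin23} therefore needs no $L^2$ hypothesis.

\section{Preliminaries} \label{sec:prelim}

Let $T$ be an Mtk on a space $\Y$ with stationary distribution $\omega$, and let $(Y(t))$ be the associated chain.
Functions in $L^2(\omega)$ are allowed to be complex, and $L_0^2(\omega)$ is the subspace of functions with mean zero.
The norm of $T$ on $L_0^2(\omega)$ is written $\|T\|_\omega$; it is the same over the real and complex fields.
The kernel is \emph{$L^2(\omega)$ geometrically convergent} if there is $\rho<1$ such that $\|\df(\mu T^t)/\df\omega-1\|_\omega=O(\rho^t)$ for each probability measure $\mu$ with $\df\mu/\df\omega\in L^2(\omega)$.
It is \emph{$\omega$-a.e.\ geometrically ergodic} if there is $\rho<1$ such that $\sup_A|T^t(y,A)-\omega(A)|=O(\rho^t)$ for $\omega$-almost every $y$.

For a complex number $\zeta$ with $|\zeta|=1$, define
\[
\En_T^\zeta(f)=\frac12\E_\omega|f(Y(1))-\zeta f(Y(0))|^2=\|f\|_\omega^2-\mathrm{Re}\,\bar\zeta\langle Tf,f\rangle_\omega .
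\]
The usual Dirichlet form is $\En_T=\En_T^1$.
The square root of $\En_T^\zeta$ is a seminorm, and
\begin{equation} \label{eq:basic}
\En_T(|f|)\le\En_T^\zeta(f)\le2\|f\|_\omega^2,\qquad
\En_T^\zeta(f)=\En_T^\zeta(f-\omega f)+\tfrac12|1-\zeta|^2|\omega f|^2 .
\end{equation}
Since $f(Y(m))-\zeta^mf(Y(0))=\sum_{j=1}^m\zeta^{m-j}[f(Y(j))-\zeta f(Y(j-1))]$, the triangle inequality gives
\begin{equation} \label{eq:telescope}
\En_{T^m}^{\zeta^m}(f)\le m^2\En_T^\zeta(f).
\end{equation}

The \emph{numerical radius} $w(T)$ is the supremum of $|\langle Tf,f\rangle_\omega|$ over unit vectors of $L_0^2(\omega)$, or zero if there are none.
So $1-w(T)$ is the largest $\delta\le1$ such that $\En_T^\zeta(f)\ge\delta\|f\|_\omega^2$ for all $f\in L_0^2(\omega)$ and $|\zeta|=1$.

\begin{lemma} \label{lem:radius}
For $t\ge1$, $\|T^t\|_\omega\le2w(T)^t$ and $1-w(T)\ge(1-\|T^t\|_\omega)/t^2$.
Moreover, $T$ is $L^2(\omega)$ geometrically convergent if and only if $w(T)<1$.
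\end{lemma}

\begin{proof}
On a complex Hilbert space, the norm of an operator is at most twice its numerical radius, and Berger's inequality $w(T^t)\le w(T)^t$ holds \citep{pearcy}.
This proves the first bound, and \eqref{eq:telescope} proves the second.
Next, $\df(\mu T^t)/\df\omega-1=T^{*t}(\df\mu/\df\omega-1)$, and the functions $\df\mu/\df\omega-1$ span $L_0^2(\omega)$.
By the uniform boundedness principle, geometric convergence is equivalent to geometric decay of $\|T^t\|_\omega$.
The last assertion now follows from the two bounds.
\end{proof}

A set $S$ is \emph{small} if $T^m(y,\cdot)\ge\nu$ for all $y\in S$, for some $m$ and some nonzero measure $\nu$.
Let $\tau_B=\inf\{t\ge1:Y(t)\in B\}$.
The following known facts hold when the $\sigma$-algebra is countably generated and $T$ is $\varphi$-irreducible and aperiodic.
\begin{enumerate}
\item[(F1)] Every set of positive measure contains a small set of positive measure \citep[Theorem 5.2.2]{mt}.
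Also, $T$ is $\omega$-irreducible. Hence, if $S$ is small and $\omega(B)>0$, there are $\ell\ge1$ and $\eta>0$ with $\Prb_y(\tau_B\le\ell)\ge\eta$ for all $y\in S$.

\item[(F2)] The following are equivalent \citep{nt,mt,gallegos}:
$T$ is $\omega$-a.e.\ geometrically ergodic;
$T$ converges with exponent one;
$\sup_{y\in B}\E_ye^{\kappa\tau_B}<\infty$ for some $\kappa>0$ and some small $B$ with $\omega(B)>0$;
$TV\le\lambda V+b\ind_S$ for some small $S$, $\lambda\in(0,1)$, $b<\infty$ and $V:\Y\to[1,\infty]$ with $\omega V<\infty$.

\item[(F3)] Let $a\in(0,1)$ and $\kappa>0$, and let $B$ be small with $\omega(B)>0$.
If $y\mapsto\E_y\exp(\kappa\tau_B^a)$ is bounded on $B$ and $\omega$-integrable, then $T$ converges with exponent $a$.
See \citet[Theorem 2.1, Proposition 3.1 and Section 4]{tt}, and also \citet[Theorem 1.1]{dfms}.
\end{enumerate}

\section{Convergence Analysis} \label{sec:main}

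\subsection{Markov chain decomposition}

In this subsection, fix a finite non-empty $F\subset\K$, put $C=\X_F$, and assume (i) and (iii) in (H1) for $k\in F$.
The within-model moves are summarized by
\[
\delta_F=\min_{k\in F}c_k[1-w(P_k)]\in[0,1].
\]
The between-model moves are summarized by the largest $\bar\delta_F\in[0,1]$ such that, for all complex $(u_k)_{k\in F}$,
\begin{equation} \label{eq:bardelta}
\bar\delta_F\sum_{k\in F}\pi_k|u_k-\bar u|^2\le\frac12\sum_{k,l\in F}\pi_k\bar P(k,l)|u_l-u_k|^2,\qquad \bar u=\frac{\sum_{k\in F}\pi_ku_k}{\Pi(C)}.
\end{equation}
Join $k$ and $l$ by an edge when $\bar P(k,l)+\bar P(l,k)>0$.
Then $\bar\delta_F>0$ whenever $F$ is connected.
Under (H2), every finite set is contained in a finite connected set.

\begin{lemma} \label{lem:decomposition}
Let $f\in L^2(\Pi)$ and $|\zeta|=1$. Put $f_k=f(k,\cdot)$, $u_k=\Phi_kf_k$, and
\[
\begin{gathered}
D=\frac12\int_{C\times C}\Pi(\df x)P(x,\df x')|f(x')-\zeta f(x)|^2,\\
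U=\sum_{k\in F}\pi_k\|f_k-u_k\|_{\Phi_k}^2,\qquad W=\frac12|1-\zeta|^2\sum_{k\in F}\pi_k|u_k|^2 .
\end{gathered}
\]
Then
\begin{equation} \label{eq:within}
D\ge\sum_{k\in F}\pi_kc_k\En_{P_k}^\zeta(f_k)\ge\delta_F(U+W),
\end{equation}
and, if $\bar\delta_F>0$,
\begin{equation} \label{eq:between}
\int_C|f-\bar u|^2\,\df\Pi\le U+4(D+U+W)/\bar\delta_F .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:within} follows from (iii), and the second from the identity in \eqref{eq:basic}.
For $x$ in model $k$ and $x'$ in model $l$,
\[
u_l-u_k=[f(x')-\zeta f(x)]-[f(x')-u_l]+\zeta[f(x)-u_k]+(\zeta-1)u_k .
\]
Take $L^2$ norms with respect to $\Pi(\df x)P(x,\df x')$ on $C\times C$.
Both marginals of this measure are dominated by $\Pi$ restricted to $C$, so
\[
\sum_{k,l\in F}\pi_k\bar P(k,l)|u_l-u_k|^2\le\bigl(\sqrt{2D}+2\sqrt U+\sqrt{2W}\bigr)^2\le8(D+U+W).
\]
The left side of \eqref{eq:between} equals $U+\sum_{k\in F}\pi_k|u_k-\bar u|^2$, and \eqref{eq:bardelta} completes the proof.
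\end{proof}

Outside $C$, the tool is the Cheeger inequality for killed chains of \citet{lawler}.
The proof is recalled to show that it needs no reversibility.

\begin{lemma} \label{lem:cheeger}
If $g\in L^2(\Pi)$ is nonnegative and vanishes on $C$, then $h_F^2\|g\|_\Pi^2\le2\En_P(g)$.
\end{lemma}

\begin{proof}
Let $G_j=g(X(j))$ under $\Prb_\Pi$.
Apply the definition of $h_F$ to the sets $\{g^2>s\}$ and integrate over $s>0$.
Since $\E G_0^2=\E G_1^2$,
\[
h_F\|g\|_\Pi^2\le\E(G_0^2-G_1^2)_+=\tfrac12\E\bigl[|G_0-G_1|(G_0+G_1)\bigr]\le\sqrt{2\En_P(g)}\,\|g\|_\Pi . \qedhere
\]
\end{proof}

\subsection{Geometric convergence in $L^2$}

The next bound makes no use of the within-model rates outside $F$.

\begin{theorem} \label{thm:quant}
Let $F$ be finite with $\Pi(\X_F)\ge1/2$, and assume (i) and (iii) in (H1) for $k\in F$.
Then
\begin{equation} \label{eq:quant}
\frac{\delta_F\,\bar\delta_F\,h_F^2}{100}\le1-w(P)\le2h_F .
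\end{equation}
In particular, $\|P^t\|_\Pi\le2(1-\delta_F\bar\delta_Fh_F^2/100)^t$ for $t\ge1$.
\end{theorem}

\begin{proof}
For the lower bound, assume that $\delta=\delta_F\bar\delta_F$ and $h_F$ are positive.
Let $f\in L_0^2(\Pi)$ and $|\zeta|=1$.
Use the notation of Lemma~\ref{lem:decomposition}, and put $\Delta=\En_P^\zeta(f)\ge D$ and $g=f-\bar u$.
By \eqref{eq:within}, $U+W\le\Delta/\delta_F$.
Hence, by \eqref{eq:between} and Jensen's inequality,
\[
\|g\ind_C\|_\Pi^2\le\frac{9\Delta}{\delta},\qquad
\En_P^\zeta(\bar u)=\frac12|1-\zeta|^2|\bar u|^2\le\frac{W}{\Pi(C)}\le\frac{2\Delta}{\delta}.
\]
Now $g\ind_{C^c}=f-\bar u-g\ind_C$.
The triangle inequality and \eqref{eq:basic} give
\[
\En_P(|g|\ind_{C^c})\le\En_P^\zeta(g\ind_{C^c})\le\bigl(1+\sqrt2+\sqrt{18}\bigr)^2\frac{\Delta}{\delta}\le\frac{45\Delta}{\delta}.
\]
By Lemma~\ref{lem:cheeger}, $\|g\ind_{C^c}\|_\Pi^2\le90\Delta/(\delta h_F^2)$.
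Since $\Pi f=0$ and $h_F\le1$, it follows that $\|f\|_\Pi^2\le\|g\|_\Pi^2\le99\Delta/(\delta h_F^2)$.
This proves the lower bound.

For the upper bound, let $A\subset C^c$, so that $\Pi(A)\le1/2$. Then
\[
\int_A\Pi(\df x)P(x,A^c)=\En_P(\ind_A-\Pi(A))\ge[1-w(P)]\,\Pi(A)/2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume (H3), and enlarge $F$ so that it is connected and $\Pi(\X_F)\ge1/2$.
Then $h_F>0$ and $\bar\delta_F>0$.
Also $\delta_F>0$, by (ii) and Lemma~\ref{lem:radius}.
So $w(P)<1$ by \eqref{eq:quant}.
Conversely, if $w(P)<1$, then \eqref{eq:quant} gives $h_F>0$ for any finite $F$ with $\Pi(\X_F)\ge1/2$.
Now apply Lemma~\ref{lem:radius}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:radius}, $\delta_F\ge\min_{k\in F}c_k(1-\|P_k^{t_k}\|_{\Phi_k})/t_k^2$.
When $\K$ is finite and $t_k=t_0$, the bound of \citet[Theorem 7]{qin23} contains the factor $\min_kc_k^{2t_0}$.
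In \eqref{eq:quant} the dependence on $t_0$ is polynomial.
\end{remark}

\begin{remark}
For finite $\K$ and $t_k=t_0$, \citet{qin23} also concludes that $\|P^{t_0}\|_\Pi<1$, and this extends as well.
The proof of \eqref{eq:quant} uses only the joint law of $(X(0),X(1))$.
Apply it to a pair $(X',X'')$ drawn independently from $P^{t_0}(X(0),\cdot)$ given $X(0)\sim\Pi$.
The numerical radius becomes $\|P^{t_0}\|_\Pi^2$, while $c_k$ and $w(P_k)$ become $c_k^{2t_0}$ and $\|P_k^{t_0}\|_{\Phi_k}^2$.
The new between-model matrix is at least $c_k^{t_0}c_l^{t_0-1}\bar P(k,l)$.
So, under (H1) with $t_k=t_0$ and (H2), $\|P^{t_0}\|_\Pi<1$ if and only if (H3) holds for the pair $(X',X'')$, which is automatic for finite $\K$.
\end{remark}

\subsection{Convergence in total variation}

Two lemmas about a generic Mtk $T$ with stationary distribution $\omega$ are needed.
Their proofs are in the Supplement.
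The first turns a weak Poincar\'e inequality, in the sense of \citet{rockner}, into a bound on occupation times.

\begin{lemma} \label{lem:occupation}
Let $s\ge1$ and $r\ge0$, and suppose that $\var_\omega(f)\le s\En_T(f)+r$ for all measurable $f:\Y\to[0,1]$.
If $\omega(S)=p>0$, then for $n\ge1$,
\[
\E_\omega2^{-N_n(S)}\le2\left[\exp\left(-\frac{pn}{8s}\right)+\frac{3r}{p}\right]^{1/2}.
\]
\end{lemma}

Call a set $S$ \emph{frequently visited} if $\Prb_\omega\{N_t(S)\le\epsilon t\}\le Me^{-\epsilon t}$ for some $\epsilon>0$, $M<\infty$ and all $t$.
Condition (H4) says that $\X_F$ is frequently visited for some finite $F$.

\begin{lemma} \label{lem:visits}
(a) If $TV\le\lambda V+b\ind_S$ with $V\ge1$, $\omega V<\infty$, $\lambda\in(0,1)$ and $b<\infty$, then $S$ is frequently visited.

In (b) and (c), assume the setting of (F1)--(F3), and let $S$ be small.

(b) If $S$ is frequently visited, so is every set of positive measure.

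(c) If $\E_\omega2^{-N_t(S)}\le M\exp(-\kappa t^a)$ for all $t$, where $a\in(0,1]$ and $\kappa>0$, then $T$ converges with exponent $a$.
\end{lemma}

The following result contains the positive parts of Theorems~\ref{thm:main}(b) and~\ref{thm:exponent}.

\begin{proposition} \label{pro:transfer}
Suppose that $\A$ is countably generated and $P$ is $\varphi$-irreducible.
Assume (H2), (H4), and (i) and (iii) in (H1).
If (ii) holds, then $P$ converges with exponent one.
If instead each $P_k$ converges with exponent $a\in(0,1]$, then $P$ converges with exponent $a/(a+2)$.
\end{proposition}

\begin{proof}
\emph{Step 1: aperiodicity.}
Suppose that $P$ has period $d\ge2$.
Let $\zeta$ be a primitive $d$th root of unity, and let $f=\zeta^j$ on the $j$th cyclic class.
Then $\En_P^\zeta(f)=0$.
By (iii), $P_kf_k=\zeta f_k$, where $|f_k|=1$ almost everywhere, and so $\Phi_kf_k=0$.
Hence $\|P_k^t\|_{\Phi_k}=1$ and $\beta_{P_k}(t)\ge1/2$ for all $t$.
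This contradicts either hypothesis.

\emph{Step 2: the chain watched on finitely many models.}
Enlarge the set $F$ in (H4) so that it is connected.
Let $C=\X_F$ and $\Pi_C=\Pi(\cdot\mid C)$.
Started from $\Pi_C$, the chain visits $C$ infinitely often, and its successive positions in $C$ form a stationary Markov chain \citep[Section 10.4]{mt}.
The kernel of this chain is $Q(x,A)=\Prb_x\{\tau_C<\infty,\,X(\tau_C)\in A\}$; on the null set where $Q(x,C)<1$, put the missing mass at $x$.
Clearly $Q(x,A)\ge P(x,A)$ for $x\in C$ and $A\subset C$.

Let $s\ge1$ and $r\ge0$ be any numbers such that
\begin{equation} \label{eq:localweak}
\var_{\Phi_k}(g)\le s\En_{P_k}(g)+r\qquad\text{for all }k\in F\text{ and }g:\Z_k\to[0,1].
\end{equation}
Apply Lemma~\ref{lem:decomposition} with $\zeta=1$ to a function $f:C\to[0,1]$, extended by zero.
Then $W=0$ and $D\le\En_Q(f)$.
By \eqref{eq:localweak} and the first inequality in \eqref{eq:within}, $U\le sD/c+r$, where $c=\min_{k\in F}c_k$.
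So \eqref{eq:between} gives
\begin{equation} \label{eq:traceweak}
\var_{\Pi_C}(f)\le Ls\,\En_Q(f)+Lr,\qquad L=\frac{10}{c\,\bar\delta_F\,\Pi(C)} .
\end{equation}

\emph{Step 3: visits to a small set.}
By (F1), there is a set $S\subset C$, small for $P$, with $p=\Pi_C(S)>0$.
Let $n=\lceil\epsilon t\rceil$, with $\epsilon$ from (H4).
Let $J$ be the number of the first $n$ visits to $C$ that fall in $S$.
If $N_t(C)\ge n$, then $N_t(S)\ge J$ and the first visit to $C$ occurs at some time $j<t$.
Sum over $j$, and use the Markov property and $X(j)\sim\Pi$, to get
\[
\E_\Pi2^{-N_t(S)}\le\Prb_\Pi\{N_t(C)<n\}+t\,\E_{\Pi_C}2^{-J}.
\]
By (H4), \eqref{eq:traceweak}, and Lemma~\ref{lem:occupation} applied to $Q$,
\begin{equation} \label{eq:master}
\E_\Pi2^{-N_t(S)}\le Me^{-\epsilon t}+2t\left[\exp\left(-\frac{p\epsilon t}{8Ls}\right)+\frac{3Lr}{p}\right]^{1/2}.
\end{equation}
The constants $M,\epsilon,p,L$ do not depend on $t$, $s$ or $r$.

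\emph{Step 4: choice of $s$ and $r$.}
Under (ii), \eqref{eq:localweak} holds with $r=0$ and $s=\max_{k\in F}[1-w(P_k)]^{-1}$.
Then \eqref{eq:master} decays geometrically.
In the other case, for $g:\Z_k\to[0,1]$ and $m\ge1$, \eqref{eq:telescope} gives
\[
\var_{\Phi_k}(g)=\En_{P_k^m}(g)+\langle g,P_k^mg-\Phi_kg\rangle_{\Phi_k}\le m^2\En_{P_k}(g)+\beta_{P_k}(m).
\]
So \eqref{eq:localweak} holds with $s=m^2$ and $r=\max_{k\in F}\beta_{P_k}(m)$.
Take $m=\lceil t^{1/(a+2)}\rceil$.
Both $t/m^2$ and $m^a$ are then at least $t^{a/(a+2)}/4$, and \eqref{eq:master} is at most $M'\exp(-\kappa't^{a/(a+2)})$ for some $M'<\infty$ and $\kappa'>0$.
In both cases, Lemma~\ref{lem:visits}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Sufficiency follows from Proposition~\ref{pro:transfer} and (F2).
Conversely, a geometrically ergodic chain is aperiodic and satisfies the drift condition in (F2).
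By (a) and (b) of Lemma~\ref{lem:visits}, (H4) then holds for every finite non-empty $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:drift}]
Regard $V$ as a function on $\X$.
Iterating \eqref{eq:drift} gives $P^tV\le\lambda^tV+b/(1-\lambda)$.
By stationarity, $\Pi(V\wedge j)\le\Pi[\{\lambda^tV+b/(1-\lambda)\}\wedge j]$.
Let $t\to\infty$ and then $j\to\infty$ to see that $\Pi V<\infty$.
Lemma~\ref{lem:visits}(a) now gives (H4).

Let $\mu$ be the restriction of $\Pi(\df x)P(x,\df x')$ to pairs in different models, and suppose that it is symmetric.
For $A\subset\X\setminus\X_F$, since $V$ is constant on each model,
\[
(1-\lambda)\Pi(A)\le\int_A\left(1-\frac{PV}{V}\right)\df\Pi=\int_{A\times\X}\left(1-\frac{V(x')}{V(x)}\right)\mu(\df x,\df x').
\]
By symmetry and the inequality $v+1/v\ge2$, the integral over $A\times A$ is at most zero.
The integral over $A\times A^c$ is at most $\int_A\Pi(\df x)P(x,A^c)$.
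Hence $h_F\ge1-\lambda$.
\end{proof}

\section{Examples} \label{sec:examples}

\subsection{Toy chains}

\subsubsection{Sharpness of Theorem~\ref{thm:exponent}}

Let $T$ be an Mtk on a countably generated space $\Z$, with stationary distribution $\Phi$ and time reversal $T^*$.
Take $\K=\{1,2\}$, $\Psi_1=\Psi_2=\Phi$, $P_1=T$, $P_2=T^*$, and
\begin{equation} \label{eq:twomodel}
P((k,z),\{l\}\times A)=P_k(z,A)/2,\qquad k,l\in\{1,2\}.
\end{equation}
This chain makes a within-model move and then switches models with probability $1/2$.
It satisfies (i), (iii), (H2) and (H4).
Since $\beta_T(t)$ is the total variation distance between $\Phi(\df z)T^t(z,\df z')$ and $\Phi\otimes\Phi$, one has $\beta_{T^*}=\beta_T$.
Under $\Prb_\Pi$, the process $Z(t)$ is a Markov chain with kernel $R=(T+T^*)/2$, and so $\beta_P\ge\beta_R$.
\citet{chlebicka} used a renewal chain to show that $R$ need not inherit geometric ergodicity from $T$.
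A chain of the same type attains the exponent in Theorem~\ref{thm:exponent}.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
By Proposition~\ref{pro:transfer}, only sharpness remains.
Let $\Z$ be the union of the segments $I_n=\{(n,1),\dots,(n,n)\}$, $n\ge1$.
Let $T$ move from $(n,i)$ to $(n,i+1)$ if $i<n$, and from $(n,n)$ to $(n',1)$ with probability proportional to $\exp\{-(n')^a\}$.
Then $\Phi(n,i)\propto\exp(-n^a)$, and both $T$ and the chain \eqref{eq:twomodel} are irreducible and aperiodic.
The set $\{(n,n):n\ge1\}$ is small, and the return time to it is the length $n'$ of the new segment.
By (F2) or (F3), $T$ converges with exponent $a$, and hence so does $T^*$.

On $I_n$, the kernel $R$ dominates the matrix $H$ with entries $H_{ij}=\frac12\ind\{|i-j|=1\}$.
The vector $\phi_i=\sin\{\pi i/(n+1)\}$ has entries in $[0,1]$ and squared length $(n+1)/2$, and it is an eigenvector of $H$ with eigenvalue $\cos\{\pi/(n+1)\}$.
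Because $\cos x\ge e^{-x^2}$ on $[0,1]$, for $n\ge3$,
\[
\Prb_\Pi\{Z(t)\in I_n\mid Z(0)\in I_n\}\ge n^{-1}\phi^\top H^t\phi\ge\tfrac12e^{-10t/n^2}.
\]
Therefore
\[
\beta_P(t)\ge\beta_R(t)\ge\Phi(I_n)\bigl[\tfrac12e^{-10t/n^2}-\Phi(I_n)\bigr].
\]
Take $n=\lceil(20t)^{1/(a+2)}\rceil$, so that $10t/n^2\le n^a/2$.
As $\Phi(I_n)\propto n\exp(-n^a)$, it follows that $\beta_P(t)\ge\exp(-2n^a)$ for all large $t$.
Since $n^a=O(t^{a/(a+2)})$, no larger exponent is possible.
\end{proof}

The loss of geometric ergodicity is not special to this kernel.
It occurs for every ergodic kernel that violates (ii).

\begin{proposition}
If $\beta_T(t)\to0$ and $\|T^t\|_\Phi=1$ for all $t$, then the chain \eqref{eq:twomodel} does not converge with exponent one.
\end{proposition}

\begin{proof}
Suppose that $\beta_R(t)=O(\rho^t)$ with $\rho<1$.
For bounded $f\in L_0^2(\Phi)$, $\langle R^{2t}f,f\rangle_\Phi=O(\rho^{2t})$, so the spectral measure of $f$ under the self-adjoint operator $R$ lies in $[-\rho,\rho]$.
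By density, $\|R\|_\Phi\le\rho$.
Hence $\En_T(g)=\En_R(g)\ge(1-\rho)\var_\Phi(g)$ for real $g$.

By Lemma~\ref{lem:radius}, $w(T)=1$.
So there are unit vectors $f_j\in L_0^2(\Phi)$ and $|\zeta_j|=1$ with $\En_T^{\zeta_j}(f_j)\to0$.
Then $\|Tf_j-\zeta_jf_j\|_\Phi\to0$, and $\|T^tf_j\|_\Phi\to1$ for each fixed $t$.
By \eqref{eq:basic}, $\var_\Phi(|f_j|)\to0$.
Thus $\|f_j-g_j\|_\Phi\to0$, where $g_j=f_j/|f_j|$, with $g_j=1$ where $f_j=0$.
Since $|g_j|=1$,
\[
1=\lim_j\|T^tg_j-\Phi g_j\|_\Phi^2\le4\beta_T(t)
\]
for every $t$, a contradiction.
\end{proof}

\subsubsection{Simpler conditions do not suffice}

For infinite $\K$, no criterion stated in terms of $\Pi$, $\bar P$, the $P_k$'s and the $c_k$'s can be both necessary and sufficient.
Let $\K=\{0,1,\dots\}$, $\Z_k=\{0,1\}$ and $\Pi(k,z)=2^{-k-2}$.
Let $P_k$ flip $z$ with probability $1/(k+2)$.
From $(k,z)$, the chain applies $P_k$ with probability $1/2$, moves to $(k+1,z)$ with probability $q(z)$, moves to $(k-1,z)$ with probability $2q(z)$ if $k\ge1$, and otherwise stays put.
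The choices $(q(0),q(1))=(1/12,1/12)$ and $(1/6,0)$ satisfy (H1) and (H2), and they have the same $\bar P$.
The first satisfies \eqref{eq:drift} with $V(k)=2^{k/2}$, so it is $L^2(\Pi)$ geometrically convergent, although $\sup_k\|P_k^t\|_{\Phi_k}=1$ for every $t$.
The second stays at $(k,1)$ with probability $1-1/(2k+4)$, so it violates both (H3) and (H4).

Nor can (H4) be replaced by an exponential moment for the time to reach a finite set of models.
Let model $0$ have states $1,2,\dots$, and add one-point models $(n,i)$ for $1\le i\le n$.
Arrange state $n$ of model $0$ and the models $(n,1),\dots,(n,n)$ in a loop $O_n$, and give each point of $O_n$ mass proportional to $2^{-n}$.
With probability $1/2$ the chain advances one step along its loop, and otherwise it makes an exact draw within its current model.
Then (H1) and (H2) hold.
From $O_n$, the time to reach model $0$ is stochastically bounded by a sum of $n+1$ independent geometric variables, so it has an exponential moment under $\Prb_\Pi$.
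However, with probability at least $\Pi(O_n)2^{-t/n-1}$, the stationary chain stays in $O_n$ for $t$ steps and visits model $0$ at most $t/n+1$ times.
Given $F$ and $\epsilon$, choose $n>1/\epsilon$ such that no model $(n,i)$ is in $F$.
This shows that (H4) fails, so the chain is not geometrically ergodic.

\subsection{Gaussian mixture model}

\citet{qin23} proved geometric ergodicity of the following sampler when the number of components is bounded.
Here the bound is removed.

\subsubsection{The model}

Let $K$ have prior mass function $f$, with $f(k)>0$ for all $k\ge1$.
Given $K=k$, the weights $v=(v_1,\dots,v_k)$ are Dirichlet$(\gamma,\dots,\gamma)$.
The mean-variance pairs $\theta_1,\dots,\theta_k$ are drawn independently from a normal-inverse-gamma density $p_0$ and labeled in increasing order of their means.
For $i=1,\dots,n$, the allocation $\alpha_i$ equals $j$ with probability $v_j$, and the observation $y_i$ has normal density $\mathrm N(\cdot\mid\theta_{\alpha_i})$.
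With $z=(\alpha,v,\theta)$, the density of $\Psi_k$ on the ordered region is
\[
\psi_k(z)=f(k)\,k!\,\frac{\Gamma(k\gamma)}{\Gamma(\gamma)^k}\prod_{j=1}^kv_j^{\gamma-1}p_0(\theta_j)\prod_{i=1}^nv_{\alpha_i}\mathrm N(y_i\mid\theta_{\alpha_i}).
\]

The allocations induce a partition $\varrho(z)$ of $\{1,\dots,n\}$.
Let $p(k,\varrho)$ be the posterior probability of model $k$ and a partition $\varrho$ with $s\le k$ blocks.
Integrating out $v$ and $\theta$ gives the familiar formula \citep[see][]{miller}
\begin{equation} \label{eq:mass}
p(k,\varrho)=m(\varrho)f(k)\frac{k!}{(k-s)!}\frac{\Gamma(k\gamma)}{\Gamma(k\gamma+n)}\asymp f(k)k^{s-n},
\end{equation}
where $m(\varrho)\in(0,\infty)$ does not depend on $k$.
Here and below, $\asymp$ means that the ratio is bounded away from zero and infinity over $k\ge n$ and the finitely many partitions.

\subsubsection{A reversible jump algorithm}

In model $k$, the algorithm chooses a birth, death or update move with probabilities
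\[
q_B(k)=\frac13\min\left\{1,\frac{f(k+1)}{f(k)}\right\},\qquad q_D(k)=\frac13\min\left\{1,\frac{f(k-1)}{f(k)}\right\},
\]
and $q_U(k)=1-q_B(k)-q_D(k)\ge1/3$, where $f(0)=0$.
\begin{itemize}
\item \emph{U move.}
This is the Metropolis re-ordering kernel $P_k$ of \citet{qin23}, who showed that $\Phi_kP_k=\Phi_k$.
The labels in $\alpha$ are permuted uniformly at random.
Each $\alpha_i$ in turn receives a Metropolis update with a uniform proposal, targeting the marginal posterior of $\alpha$ without the ordering constraint.
Then $(v,\theta)$ is drawn from its unconstrained conditional given $\alpha$, and the components are sorted.

\item \emph{B move.}
Draw $(v_*,\theta_*)$ from a density $g_k$ that depends only on $k$.
Multiply the old weights by $1-v_*$ and insert $(v_*,\theta_*)$ as an empty component, giving $z'$.
If $\varrho(z)$ has $s$ blocks, accept with probability $\min\{1,\Lambda\}$, where
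\[
\Lambda=\frac{\psi_{k+1}(z')\,q_D(k+1)\,(k+1-s)^{-1}(1-v_*)^{k-1}}{\psi_k(z)\,q_B(k)\,g_k(v_*,\theta_*)} .
\]

\item \emph{D move.}
If there are empty components, propose deleting one of them, chosen uniformly, and renormalizing the weights.
Accept with probability $\min\{1,1/\Lambda\}$, where $\Lambda$ is the ratio for the reverse birth.
\end{itemize}
The B and D moves are in detailed balance, and they do not change the partition.

Let $g_k^\circ$ be the product of the Beta$(\gamma,k\gamma+n)$ density and $p_0$.
The quality of the birth proposal is measured by the overlap
\[
o_k=\int\min\{g_k,g_k^\circ\},
\]
which is assumed to be positive for each $k$.

\subsubsection{Convergence analysis}

\begin{proposition} \label{pro:mixture}
For any data set, the following are equivalent:
\begin{enumerate}
\item[(a)] the chain is $L^2(\Pi)$ geometrically convergent;
\item[(b)] the chain is $\Pi$-a.e.\ geometrically ergodic;
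\item[(c)] $\inf_ko_k>0$ and $\inf_kf(k)/\sum_{j\ge k}f(j)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The U move.}
After the random permutation, the allocation is uniform among those that induce $\varrho(z)$.
The Metropolis updates commute with relabeling, so the allocation remains uniform given its partition.
This is also its conditional law under the unconstrained posterior.
Consequently
\begin{equation} \label{eq:umove}
P_k(z,\cdot)=\sum_{\varrho'}J_k(\varrho(z),\varrho')\,\Phi_k(\cdot\mid\varrho')
\end{equation}
for a stochastic matrix $J_k$ on the partitions with at most $k$ blocks.
Any allocation can be reached in one sweep, so $J_k$ has positive entries.
Thus $P_k(z,\cdot)\ge\epsilon_k\Phi_k$ for some $\epsilon_k>0$, and (H1) holds with $t_k=1$.
Let $\varrho_0$ be the partition into singletons.
To leave $\varrho_0$, one of the $n$ proposals must hit the label of another observation, so $1-J_k(\varrho_0,\varrho_0)\le n^2/k$.

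\emph{The B move.}
Since $f(k+1)q_D(k+1)=f(k)q_B(k)$, substitution gives
\[
\Lambda=\xi_{k,s}\frac{g_k^\circ(v_*,\theta_*)}{g_k(v_*,\theta_*)},\qquad
\xi_{k,s}=\frac{k+1}{k+1-s}\,\frac{\Gamma(k\gamma+\gamma)\Gamma(k\gamma+n)}{\Gamma(k\gamma)\Gamma(k\gamma+\gamma+n)},
\]
and $\xi_{k,s}\to1$ as $k\to\infty$.
A proposed birth is accepted with probability $\int\min\{g_k,\xi_{k,s}g_k^\circ\}>0$.
Together with detailed balance and $P_k\ge\epsilon_k\Phi_k$, this gives (H2) and $\Pi$-irreducibility.
Let $e(k,\varrho)$ be the stationary probability of a transition from $(k,\varrho)$ to $(k+1,\varrho)$, which equals that of the reverse transition.
By \eqref{eq:mass},
\begin{equation} \label{eq:flow}
e(k,\varrho)\asymp o_k\min\{f(k),f(k+1)\}\,k^{s-n}.
\end{equation}
Since $o_k\le1$, condition (c) is equivalent to
\begin{equation} \label{eq:cequiv}
\inf_{k\ge n}\frac{o_k\min\{f(k),f(k+1)\}}{\sum_{j>k}f(j)}>0 .
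\end{equation}

\emph{(c) implies (a).}
By Theorem~\ref{thm:main}(a), it suffices to verify (H3) with $F=\{1,\dots,n\}$.
Let $A\subset\X\setminus\X_F$, and put $\Delta=\int_A\Pi(\df x)P(x,A^c)=\En_P(\ind_A)$.
Let $\phi(k,\varrho)=\Pi(A\mid k,\varrho)$, viewed as a function on $\X$.
By \eqref{eq:umove}, the states before and after a U move are independent given the initial model and partition.
As $q_U\ge1/3$, this gives $\|\ind_A-\phi\|_\Pi^2\le6\Delta$.
By \eqref{eq:basic}, $\En_P(\phi)\le(1+\sqrt{12})^2\Delta\le20\Delta$.

Because $s\le n$, \eqref{eq:mass}, \eqref{eq:flow} and \eqref{eq:cequiv} give $L<\infty$ with $\sum_{j>k}p(j,\varrho)\le Le(k,\varrho)$ for all $k\ge n$ and $\varrho$.
Since $\phi(k,\varrho)=0$ for $k\le n$, telescoping yields
\[
\|\phi\|_\Pi^2\le L\sum_\varrho\sum_{k\ge n}e(k,\varrho)\,|\phi(k+1,\varrho)^2-\phi(k,\varrho)^2|\le L\sqrt{2\En_P(\phi)}\,\|\phi\|_\Pi .
\]
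The last step uses the Cauchy--Schwarz inequality and $e(k-1,\varrho)+e(k,\varrho)\le p(k,\varrho)$.
Therefore
\[
\Pi(A)=\|\ind_A-\phi\|_\Pi^2+\|\phi\|_\Pi^2\le(6+40L^2)\Delta,
\]
which is (H3).

\emph{(a) implies (b).}
This holds for every $\varphi$-irreducible chain on a countably generated space \citep[Theorem 1]{rt}.

\emph{(b) implies (c).}
Suppose that \eqref{eq:cequiv} fails.
For $k\ge n$, let $A_k$ be the set of states with more than $k$ components and partition $\varrho_0$.
Then $\Pi(A_k)\asymp\sum_{j>k}f(j)$, and
\[
\chi_k:=\frac{1}{\Pi(A_k)}\int_{A_k}\Pi(\df x)P(x,A_k^c)\le\frac{e(k,\varrho_0)}{\Pi(A_k)}+\frac{n^2}{k}.
\]
Each term in \eqref{eq:cequiv} is positive, so \eqref{eq:flow} gives $\liminf_{k\to\infty}\chi_k=0$.
By \eqref{eq:umove} and detailed balance, $\Pi(\df x)P(x,\df x')$ is symmetric on $A_k\times A_k$.
Thus $P$, killed on leaving $A_k$, is self-adjoint.
Jensen's inequality, applied to the spectral measure of $\ind_{A_k}$, shows that for even $t$,
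\[
\Prb_\Pi\{X(0),\dots,X(t)\in A_k\}\ge\Pi(A_k)(1-\chi_k)^t .
\]
Given a finite $F$ and $\epsilon>0$, choose $k\ge\max F$ with $1-\chi_k>e^{-\epsilon}$.
Then (H4) fails, and by Theorem~\ref{thm:main}(b) so does (b).
\end{proof}

Poisson, geometric and negative binomial priors satisfy the condition on $f$, and priors with polynomial tails do not.
\citet{richardson} draw $v_*$ from Beta$(1,k)$ and $\theta_*$ from the prior.
For this proposal, the densities of $kv_*$ under $g_k$ and $g_k^\circ$ converge to positive gamma densities, so $\inf_ko_k>0$ for every $\gamma$.
On the other hand, $g_k^\circ$ concentrates at $v_*=0$, so $o_k\to0$ for any proposal that does not depend on $k$.
Such a proposal, like the one with $v_*\sim\mathrm{Beta}(1,n)$ that \citet{qin23} uses for a bounded number of components, is not geometrically ergodic under any prior supported on all positive integers.

\section{Discussion} \label{sec:discussion}

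Under (H1) and (H2), whether a trans-dimensional chain converges geometrically is decided by its behavior outside a finite set of models.
Slow mixing within the large models does no harm if the chain leaves them quickly, in the sense of (H3) or (H4).

Three limitations remain.
The constants in Theorem~\ref{thm:quant} have not been optimized, and Theorem~\ref{thm:exponent} identifies the exponent but not the constant $\kappa$.
Condition (iii) in (H1) is retained throughout, and it may fail for a sampler that attempts a between-model move in every iteration.
Finally, the total variation results concern almost every starting point, and statements about every starting point need separate regularity conditions.

\newpage

\begin{center}
{\bf \LARGE Supplement: Technical Proofs}
\end{center}

\appendix

\section{Proof of Lemma~\ref{lem:occupation}}

Let $\vartheta=1-\ind_S/2$, and define $Gf=\vartheta\,Tf$.
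Then $G^j\ind(y)=\E_y2^{-N_j(S)}$, which is non-increasing in $j$.
For real $t\ge0$, let
\[
f_t=e^{t(G-I)}\ind=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}G^j\ind .
\]
This function takes values in $[0,1]$.
For real $f\in L^2(\omega)$, the identity $2xx'=x^2+x'^2-(x-x')^2$ and the bounds $1/2\le\vartheta\le1$ give
\[
2\langle f,Gf\rangle_\omega=2\,\E_\omega[\vartheta(Y(0))f(Y(0))f(Y(1))]\le2\|f\|_\omega^2-\frac12\int_Sf^2\,\df\omega-\En_T(f).
\]
Hence $H(t)=\|f_t\|_\omega^2$ satisfies
\[
-H'(t)\ge\En_T(f_t)+\frac12\int_Sf_t^2\,\df\omega .
\]
Also, $p(\omega f_t)^2\le2\int_Sf_t^2\,\df\omega+2\var_\omega(f_t)$.
By the hypothesis and $s\ge1$,
\[
H(t)\le\frac3p\var_\omega(f_t)+\frac2p\int_Sf_t^2\,\df\omega\le-\frac{4s}{p}H'(t)+\frac{3r}{p}.
\]
Since $H(0)=1$, Gr\"onwall's inequality gives $H(t)\le e^{-pt/(4s)}+3r/p$.
A Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$, so $G^n\ind\le2f_{n/2}$.
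Thus $\E_\omega2^{-N_n(S)}\le2H(n/2)^{1/2}$. \qed

\section{Proof of Lemma~\ref{lem:visits}}

(a) Let $L=1+b/\lambda$.
Since $V\ge1$, $TV\le\lambda L^{\ind_S}V$.
Hence $\lambda^{-t}L^{-N_t(S)}V(Y(t))$ is a supermartingale under $\Prb_\omega$, and $\E_\omega L^{-N_t(S)}\le\lambda^t\omega V$.
By Markov's inequality,
\[
\Prb_\omega\{N_t(S)\le\epsilon t\}\le(L^\epsilon\lambda)^t\,\omega V,
\]
and $L^\epsilon\lambda\le e^{-\epsilon}$ for small $\epsilon$.

\medskip
Parts (b) and (c) rest on one estimate.
Let $\omega(B)>0$, and take $\ell$ and $\eta$ from (F1).
Let $\sigma_i$ be the time of visit number $(i-1)\ell+1$ to $S$, so that $\sigma_{i+1}\ge\sigma_i+\ell$.
Call trial $i$ a success if $\sigma_i=\infty$ or the chain visits $B$ during $(\sigma_i,\sigma_i+\ell]$.
By the strong Markov property, each trial succeeds with probability at least $\eta$ given the earlier ones.
If $N_t(S)\ge j\ell$, then $\sigma_j<t$, and the successes among the first $j$ trials give distinct visits to $B$ at times in $[1,t+\ell)$.
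Comparison with a binomial variable and Hoeffding's inequality give, for all $y$, $t\ge1$ and $j\ge0$,
\begin{equation} \label{eq:trials}
\Prb_y\left\{\sum_{i=1}^{t+\ell-1}\ind_B(Y(i))\le\frac{\eta j}{2}\right\}\le\Prb_y\{N_t(S)<j\ell\}+e^{-\eta^2j/2}.
\end{equation}

(b) Let $\epsilon$ and $M$ be the constants for $S$.
Take $j=\lfloor\epsilon t/\ell\rfloor$ in \eqref{eq:trials} and integrate with respect to $\omega$.
This gives $\Prb_\omega\{N_{t+\ell}(B)\le\eta j/2\}\le Me^{-\epsilon t}+e^{-\eta^2j/2}$.
As $j$ grows linearly in $t$, the set $B$ is frequently visited.

\medskip
(c) The hypothesis implies that $\omega(S)>0$ and that
\[
H(y)=\sum_{t\ge1}e^{\kappa t^a/2}\,\E_y2^{-N_t(S)}
\]
is $\omega$-integrable.
Choose $L$ so that $B=S\cap\{H\le L\}$ has positive measure.
This set is small.
By Markov's inequality, $\Prb_y\{N_t(S)<j\ell\}\le2^{j\ell}H(y)e^{-\kappa t^a/2}$.
With $j=\lfloor\kappa t^a/(4\ell)\rfloor$, \eqref{eq:trials} yields
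\[
\Prb_y(\tau_B\ge t+\ell)\le H(y)e^{-\kappa t^a/4}+e^{-\eta^2j/2}.
\]
Hence there are $\kappa'>0$ and $M'<\infty$ such that $\E_y\exp(\kappa'\tau_B^a)\le M'[1+H(y)]$ for all $y$.
The right side is bounded on $B$ and $\omega$-integrable.
The conclusion follows from (F2) if $a=1$, and from (F3) if $a<1$. \qed

\end{document}
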